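# A phase transition for the orthogonal projection algorithm with random deletions on Gaussian cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The orthogonal projection algorithm of Li and Zhang projects a vector onto a finitely generated cone in finitely many recursive calls. In this paper, these calls are counted for Gaussian data, when the index that the algorithm may delete freely is chosen uniformly at random. For an $m\times n$ standard Gaussian matrix with $m=n^{\alpha+o(1)}$, there are with high probability at most two calls if $\alpha>9/5$, and $\exp(n^{(9-5\alpha)/4+o(1)})$ calls if $3/2<\alpha<9/5$. So finite termination cannot be improved to a polynomial bound, even for typical matrices whose condition number tends to one. A corresponding result is obtained for square Gaussian matrices with a suitable small negative mean, when the all-ones vector is projected.

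**Mathematics Subject Classifications:** 65K05, 90C20, 68Q25

**Key words.** finitely generated cone, orthogonal projection, average-case lower bound, phase transition

## 1. Introduction

Let $A=(a_1,\dots,a_n)\in\mathbb R^{m\times n}$ have full column rank and let $b\in\mathbb R^m$. Projecting $b$ onto the cone generated by the columns of $A$ amounts to solving

$$\min_{x\in\mathbb R^n_+}\ \|Ax-b\|_2^2. \tag{1.1}$$

Several methods for Problem (1.1) change many indices between two orthogonal projections. The heuristic in [5] is very fast in experiments, but it can cycle. Recursive methods were proposed by Hungerländer and Rendl [7] and by Oh [11]. Li and Zhang [9] found a defect in the latter method, designed a new algorithm, and proved its finite termination. They tested it on Gaussian matrices, but gave no complexity bound.

Exponential worst cases are known for other finite methods. Such examples were given by Murty [10] for complementary pivoting, by De Loera, Haddock and Rademacher [2] for Wolfe's method, and recently by Disser and Mosis [3] for further insertion rules and for the Lawson–Hanson algorithm. The last paper also contains superpolynomial bounds for random insertion rules. All these inputs are specially constructed. On random inputs one expects good behaviour, as in Todd's quadratic bound [12] for a Lemke algorithm under sign-invariant distributions. We know of no published superpolynomial lower bound for an active set method for Problem (1.1) on matrices with independent, identically distributed Gaussian entries.

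In this paper, such a bound is proved for the algorithm of [9], together with a matching upper bound. One case of that algorithm deletes an arbitrary index outside the current face, and we assume that this index is chosen uniformly at random. Let $K$ be the total number of calls. For standard Gaussian data with $m=n^{\alpha+o(1)}$, we show that with high probability

$$K\le 2\quad\text{if }\alpha>\tfrac95,\qquad\qquad \log K=n^{(9-5\alpha)/4+o(1)}\quad\text{if }\tfrac32<\alpha<\tfrac95 .$$

For $m=n$, $b=(1,\dots,1)^\top$ and Gaussian entries with variance one and mean $-\sqrt{2\beta\log n/n}$, where $1/3<\beta<4/9$, we obtain $\log K=n^{1-9\beta/4+o(1)}$.

The cause is that every call starts afresh from the set $\varrho=\{i\mid a_i^\top b>0\}$, which was introduced in [9] to remove the defect. The useful columns outside $\varrho$ are then deleted one at a time. Meanwhile the small coefficients move like random walks, and a sign change can start a new sequence of deletions. We prove that this branching sustains itself for almost as many generations as there are small coefficients.

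The paper is arranged as follows. Section 2 recalls the algorithm and reduces the Gaussian problem to a smaller one. The lower bound is proved in Section 3. The upper bound and the main theorem are in Section 4, and Section 5 concludes.

## 2. The orthogonal projection algorithm on Gaussian data

For an index set $\theta$, let $A_\theta$ be the corresponding submatrix, $A_\theta^+$ its pseudoinverse, and $\Pi_\theta(b)=A_\theta A_\theta^+b$. Let $\theta^*$ be the support of the solution of Problem (1.1) restricted to $\theta$. For a vector $y$, we obtain $y_S$ by setting the entries outside $S$ to zero. For a symmetric matrix $H$, the principal submatrix on $S$ is $H_S$.

**Algorithm 2.1** [9] *A call on the index set $\theta$.*

(S.0) If $\theta\cap\varrho=\emptyset$, return $\emptyset$.

(S.1) If $A_\theta^+b\ge0$, return its support. Otherwise let $\theta_-$ index its nonpositive entries. Starting from $\theta\cap\varrho$, repeatedly project $b$ onto the span of the current columns and delete those with nonpositive coefficients, until there are none. Let $\xi$ be the resulting set.

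(S.2) Put $\rho_1=\{i\in\theta\setminus\xi\mid a_i^\top(b-\Pi_\xi(b))>0\}$ and $\rho_2=(\theta\setminus\xi)\cap\theta_-$. If $\rho_1=\emptyset$, return $\xi$.

(S.3) Define $\vartheta$ as follows.

1. If $\rho_1\ne\theta\setminus\xi$, then $\vartheta=\xi\cup\rho_1$.
2. If $\rho_1=\theta\setminus\xi$, $|\rho_1|\ge2$ and $\rho_2\ne\emptyset$, then $\vartheta=\theta\setminus\{j\}$ with $j\in\rho_2$.
3. If $\rho_1=\theta\setminus\xi$, $|\rho_1|\ge2$ and $\rho_2=\emptyset$, then $\vartheta=\theta\setminus\{j\}$ with $j\in\theta\setminus\xi$.
4. If $|\theta\setminus\xi|=1$ and $|\theta_-|=1$, then $\vartheta=\theta\setminus\theta_-$.
5. If $|\theta\setminus\xi|=1$ and $|\theta_-|>1$, then $\vartheta=\theta\setminus\{j\}$, where $j\in\theta_-$ has not yet been used in this case by this call and $\{j\}\ne\theta\cap\varrho$.

Call the algorithm on $\vartheta$, let $\xi$ be the returned set, and go to (S.2).

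We use the following facts from [9, Lemma 2.8 and Theorem 2.12]: every call returns $\theta^*$, and $\|b-\Pi_\xi(b)\|_2$ strictly decreases in cases 1–4.

The calls form an ordered tree with $K$ nodes, whose root is the call on $\{1,\dots,n\}$. **Throughout, $j$ in case 3 is chosen uniformly at random, afresh each time.** The choices in cases 2 and 5 may depend arbitrarily on the data and the past.

Our model is the following. The entries of $A$ are independent $\mathcal N(-\mu/\sqrt m,1)$ variables, where $m\ge n$ and $\mu\ge0$, and $b=(1,\dots,1)^\top$. We assume

$$p:=ne^{-\mu^2/2}\to\infty,\qquad \frac{\log m}{\log p}\to\alpha\in(3/2,\infty),\qquad\alpha\ne9/5. \tag{2.1}$$

If $\mu=0$, then $p=n$, and by rotation invariance $b$ may be any nonzero vector independent of $A$. Put

$$\ell=\log m,\quad \varepsilon=\sqrt{p/m},\quad \sigma=\varepsilon^{5/2},\quad W=p\sigma=p^{(9-5\alpha)/4+o(1)},\quad \zeta=p^{3/2}/m .$$

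These quantities satisfy

$$\frac{p\varepsilon}{\sqrt m}=\varepsilon^3\sqrt m=\zeta,\qquad \frac{W\varepsilon}{\sqrt m}=\zeta\sigma,\qquad \varepsilon^{3/2}\sigma=\frac{\zeta\varepsilon}{\sqrt m},\qquad W\sigma=\zeta^2\varepsilon. \tag{2.2}$$

Let $\lambda=p^\eta$, where $\eta>0$ is any constant so small that $\lambda^3\zeta\to0$, and that $\lambda^3/W\to0$ if $\alpha<9/5$, while $\lambda^3W\to0$ if $\alpha>9/5$. The symbols $\tilde O$ and $\tilde\Omega$ hide fixed powers of $\ell$, and "w.h.p." means with probability tending to one.

Only signs matter to the algorithm. Given a positive semidefinite $H$, a vector $c$ and a set $S$ with $H_S$ invertible, let $x(S)$ be the vector supported on $S$ with $(Hx(S))_S=c_S$. The *field* of the pair $(H,c)$ at $S$ is

$$z(S)=c-(H-I)x(S).$$

Note that $z(S)_S=x(S)$. After a rotation, $b$ is $\sqrt m$ times the first unit vector and $a_i^\top=(c_i,\sqrt{m-1}\,u_i^\top)$. Here the $c_i\sim\mathcal N(-\mu,1)$ and $u_i\sim\mathcal N(0,I/(m-1))$ are independent, and $\varrho=\{i\mid c_i>0\}$. Write $U=(u_1,\dots,u_n)$.

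**Lemma 2.2** *Let $z$ be the field of $(U^\top U,c)$, let $U_\theta$ have full column rank, and let $S\subseteq\theta$.*

*(i) If $i\in S$, then $z_i(S)$ has the sign of the coefficient of $a_i$ in $\Pi_S(b)$. Otherwise it has the sign of $a_i^\top(b-\Pi_S(b))$.*

*(ii) $S=\theta^*$ if and only if $z(S)$ is positive on $S$ and nonpositive on $\theta\setminus S$.*

*(iii) If $z(S')$ is positive on $S$ whenever $S\subseteq S'\subseteq\theta$, then $S\subseteq\theta^*$.*

**Proof.** Put $x=x(S)$ and $s=\sqrt m/(m-1+c^\top x)>0$. Then $A^\top(b-sAx)=s(m-1)(c-U^\top Ux)$, which vanishes on $S$. This gives (i), and (ii) is then the KKT condition.

By (ii), $\theta^*$ is the support of the minimizer of $\frac12\|Ux\|_2^2-c^\top x$ over the nonnegative vectors supported on $\theta$. Drop the sign constraints on $S$. The new minimizer is $x(S')$ for some $S'$ between $S$ and $\theta$. Under the hypothesis of (iii) it is positive on $S$, so the two minimizers coincide. □

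Two standard estimates will be used [13, Theorems 4.6.1 and 6.2.1]. Let $V$ be a $d\times q$ matrix with independent $\mathcal N(0,1/d)$ entries, $q\le d$, and let $E=V^\top V-I$. For a fixed matrix $\Gamma$ and $0<u\le d$, each of the inequalities

$$\|E\|\le C\sqrt{(q+u)/d},\qquad |\operatorname{tr}(E\Gamma)|\le C\|\Gamma\|_F\sqrt{u/d} \tag{2.3}$$

fails with probability at most $2e^{-u}$, where $C$ is an absolute constant.

We first eliminate the indices whose signs never change. Let

$$L=\{i\mid c_i>\ell\varepsilon\},\qquad J=\{i\mid |c_i|\le\ell\varepsilon\},\qquad L'=\{i\mid c_i<-\ell\varepsilon\}.$$

The density of $c_i$ at $s$ is $(p/n)(2\pi)^{-1/2}e^{-\mu s-s^2/2}$, and $\mu^2\le2\ell$. Hence $\mathbb E|J|=\Theta(p\ell\varepsilon)$, and w.h.p.

$$L'\neq\emptyset,\quad |L|=\Theta\Big(\frac p{1+\mu}\Big),\quad \|c_L\|_2^2=\Theta\Big(\frac p{(1+\mu)^3}\Big),\quad \|c_L\|_\infty=O(\sqrt\ell),\quad \|U_L^\top U_L-I\|=O(\varepsilon).$$

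Let $x^0=x(L)$, $w=Ux^0$ and $\tau=\|w\|_2/\sqrt{m-1}$. Then $\varepsilon/\ell\le\tau=O(\varepsilon)$.

Let $\Pi^\perp$ project onto the orthogonal complement of the range of $U_L$, which has dimension $d=m-1-|L|\sim m$. For $i\in J$ put

$$y_i=c_i-u_i^\top w,\qquad v_i=\sqrt{(m-1)/d}\ \Pi^\perp u_i .$$

Condition on $L,J,L',c_L$ and $U_L$. The variables $c_i$, $u_i^\top w$ and $v_i$, $i\in J$, are then all independent. The first has density $(1+o(1))/(2\ell\varepsilon)$ on $[-\ell\varepsilon,\ell\varepsilon]$, the second is $\mathcal N(0,\tau^2)$, and the third is $\mathcal N(0,I_d/d)$.

Let $V=(v_i)_{i\in J}$, $H=V^\top V$ and $E=H-I$. By Markov's inequality, Gaussian tail bounds and (2.3), w.h.p.

$$|J|=\tilde O(p\varepsilon),\quad \|y\|_\infty=\tilde O(\varepsilon),\quad \|y\|_2=\tilde O(\sigma\sqrt m),\quad \|E\|=\tilde O(\varepsilon^{3/2}),\quad \max_{i,j}|E_{ij}|=\tilde O(m^{-1/2}). \tag{2.4}$$

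From now on $x(S)$ and $z(S)$ refer to the pair $(H,y)$.

**Lemma 2.3** *W.h.p., for all $S\subseteq J$, the field of $(U^\top U,c)$ at $L\cup S$ is positive on $L$, is negative on $L'$, and has the signs of $z(S)$ on $J$.*

**Proof.** Put $\bar x=\frac{m-1}{d}x(S)$. Block elimination shows that this field equals $\bar x$ on $S$ and $x^0-U_L^+U\bar x$ on $L$. At any other index $i$ it equals $c_i-u_i^\top w-u_i^\top\Pi^\perp U\bar x$. This proves the statement on $J$.

The vector $x^0-c_L$ has norm $O(\varepsilon\|c_L\|_2)$. By orthogonal invariance, its component orthogonal to $c_L$ has a uniformly distributed direction. Thus $\|x^0-c_L\|_\infty=O(\varepsilon\sqrt\ell)$ w.h.p. Also $|u_i^\top w|=O(\varepsilon\sqrt\ell)$ for all $i\in L'$, w.h.p.

W.h.p. all entries of $U_L^+u_j$ and all numbers $u_i^\top\Pi^\perp u_j$, for $i\in L'$ and $j\in J$, are $\tilde O(m^{-1/2})$. By (2.4), $\|\bar x\|_1=\tilde O(p\varepsilon^2)$ for all $S$. The terms containing $\bar x$ are therefore $\tilde O(\zeta\varepsilon)$ on $L\cup L'$. Since $|c_i|>\ell\varepsilon$ there, the signs are those of $c$. □

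By Lemmas 2.2 and 2.3, all sets $\xi$ and $\vartheta$ of the run lie between $L$ and $L\cup J$. The root does not stop in (S.1), since the optimal residual is not orthogonal to the columns in $L'$, and it uses only case 1. We omit $L$ from the notation of all these sets. Divide $J$ into

$$\begin{aligned}Q&=\{i\mid y_i>\lambda\sigma,\ c_i>0\}, & N&=\{i\mid y_i>\lambda\sigma,\ c_i\le0\},\\ B&=\{i\mid |y_i|\le\lambda\sigma\}, & D&=\{i\mid y_i<-\lambda\sigma\},\end{aligned}$$

and put $F=Q\cup N$. By Markov's inequality, $|B|\le\lambda^2W$ w.h.p.

**Lemma 2.4** *W.h.p. the following hold for all $S,S'\subseteq J$.*

*(i) If $|S\triangle S'|\le\lambda^2W$, then $\|z(S')-y+Ey_S\|_\infty\le\sigma$.*

*(ii) If $S\subseteq S'$, then $\|z(S')-z(S)\|_\infty\le\tilde O(m^{-1/2})\sum_{i\in S'\setminus S}|z_i(S)|$.*

*(iii) If $S\setminus B$ is $Q$, $F$ or $(\varrho\cap J)\setminus B$, then $z(S)$ is positive on $F$ and negative on $D$.*

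**Proof.** We use (2.2) and (2.4). Since $\|x(S')-y_{S'}\|_2=O(\|E\|\|y\|_2)$,

$$\|z(S')-y+Ey_{S'}\|_\infty=O(\|E\|^2\|y\|_2)=\tilde O(\zeta\sigma).$$

Replacing $y_{S'}$ by $y_S$ costs $\lambda^2W\,\tilde O(\varepsilon/\sqrt m)=\tilde O(\lambda^2\zeta\sigma)$. This gives (i).

The difference $\Delta=z(S')-z(S)$ satisfies $\Delta=-E\Delta_{S'}-Ez(S)_{S'\setminus S}$. The absolute row sums of $E$ are $\tilde O(\zeta)\le1/2$, and (ii) follows.

The three sets in (iii) are independent of $E$. For each of them, (2.3) gives $\|Ey_{S\setminus B}\|_\infty=\tilde O(\sigma)$ w.h.p. Now apply (i). □

**Proposition 2.5** *W.h.p. the first set $\xi$ of the root lies between $Q$ and $Q\cup B$, and every child of the root lies between $F$ and $F\cup B$. If $\alpha>9/5$, then $K\le2$ w.h.p.*

**Proof.** Lemma 2.4(iii) gives the statements on the first $\xi$ and the first child. By Lemma 2.2(iii), a child between $F$ and $F\cup B$ returns a set containing $F$. The field at that set is negative on $D$, so the next child has the same form.

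If $\alpha>9/5$, then $B=\emptyset$ w.h.p. A first child is then $F$. It stops in (S.1), and the root stops at its next test. □

The random choices will be realized by *streams*, that is, by sequences of independent uniform elements of $J$. Each call has a stream. If its first pass through (S.3) is in case 3, it reads the stream until an element of $\theta\setminus\xi$ appears, and *draws* that element as $j$. A first child continues reading the stream of its parent. Every other child receives an unused independent stream, and later passes use separate randomness. This does not change the law of the run.

## 3. Lower bound

In this section $3/2<\alpha<9/5$. We first define a system of independent random walks and search it for sign changes. Then we show that the algorithm follows the search.

Let $\Phi$ be the standard normal distribution function. For $|s|\le\ell\varepsilon/2$, the values $y_i$ with $c_i>0$ have intensity $\Theta(p)\Phi(s/\tau)$ at $s$, and those with $c_i\le0$ have intensity $\Theta(p)\Phi(-s/\tau)$. Moreover $\lambda\sigma=o(\tau/\ell)$. Put $B_+=B\cap\varrho$, $k=|N|$, $\delta=1/\ell$, and $s_j=y_j/\tau$ for $j\in N$. Call $j\in N$ *long* if $s_j\ge\delta$. Then w.h.p.

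$$k=\Theta(p\tau),\qquad |B|=\Theta(\lambda W),\qquad |B_+|=\Theta(\lambda W),\qquad \max_j s_j\le\ell,$$

and all but $o(k)$ elements of $N$ are long.

Condition on $Q,N,D,B,B_+$ and on $y_j$ for $j\notin B$. The $y_i$, $i\in B$, remain independent, with density $(1+o(1))/(2\lambda\sigma)$ on $[-\lambda\sigma,\lambda\sigma]$.

Write $V_F=PH_F^{1/2}$, where $P$ has orthonormal columns, and put $g_i=P^\top v_i$ for $i\in B$. These are independent $\mathcal N(0,I/d)$ vectors in $\mathbb R^F$, and they are independent of $H_F$. With $h=\tau/\sqrt d$, define for $T\subseteq N$

$$X_i(T)=\frac{y_i-g_i^\top y_{Q\cup T}}h=Z_i+\sum_{j\in T}e_{ij},\qquad Z_i=X_i(\emptyset),\quad e_{ij}=-\frac{g_{ij}y_j}h .$$

All $Z_i$ and $e_{ij}$ are independent, and $e_{ij}\sim\mathcal N(0,s_j^2)$. The elements of $B_+$ are called *walkers*.

We have $h\sqrt k=\Theta(\tau^{3/2}\varepsilon)$, which is both $O(\sigma)$ and $\tilde\Omega(\sigma)$. The standard deviation of $g_i^\top y_Q$ is $\tilde O(\sigma)$. Hence $Z_i$ has density at least $\kappa=h/(3\lambda\sigma)$ on $[0,2\ell\sqrt k]$, and

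$$|B_+|\kappa=\Theta(ph)=o(1),\qquad |B_+|\kappa\sqrt k=\tilde\Omega(W). \tag{3.1}$$

Put

$$t=\lceil\lambda k/W\rceil,\qquad G=\lfloor k/(2t)\rfloor=\Theta(W/\lambda).$$

For large $p$ we have $\lambda\le t\le k/\lambda^2$.

A *label* is a sequence $\nu$ of at most $G$ integers from $\{0,\dots,t-1\}$. Each label has an independent stream $\mathcal S_\nu$. For the empty label put $T_\nu=N$. Given $T_\nu$, order its elements by first appearance in $\mathcal S_\nu$. For $0\le r\le t$, let $T_\nu^r$ be $T_\nu$ without its first $r$ elements, and for a label $(\nu,r)$ put $T_{(\nu,r)}=T_\nu^r$. Thus $|T_\nu|\ge k/2$. The *route* of $\nu$ is the chain of sets from $N$ to $T_\nu$ formed by these successive single deletions.

The label $\nu$ is *thick* if at most $t/8$ elements of $T_\nu\setminus T_\nu^t$ are not long. A walker $i$ is

- *admissible* if $\delta\le Z_i\le2\ell\sqrt k$;
- *fresh at $\nu$* if $X_i(T)>2\ell^2$ for all $T$ on the route of $\nu$;
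- a *sentinel for $\nu$* if it is admissible and $X_i(T_\nu^r)\le-\delta$ for $0\le r\le t$.

A sentinel will prevent the algorithm from stopping in (S.1). The fresh walkers will supply new sign changes.

**Lemma 3.1** *W.h.p. the following hold.*

*(i) Every walker has $|e_{ij}|\le\ell^2$ for all $j$, and $|e_{ij}|\ge\ell^{-2}$ for at least $3k/4$ indices $j$.*

*(ii) At every label, at least $|B_+|/4$ walkers are fresh.*

*(iii) $\sum_{i\in B}h|X_i(T)|\le2\lambda\sigma|B|$ for $T=\emptyset$ and for all $T=T_\nu^r$.*

*(iv) The empty label is thick and has a sentinel.*

**Proof.** For long $j$ we have $\Pr(|e_{ij}|<\ell^{-2})\le1/\ell$. So (i) follows from Gaussian tails and Chernoff's bound.

For (ii) and (iii), fix the streams. There are $e^{O(\ell W/\lambda)}$ pairs $(\nu,r)$, so it suffices to obtain the failure probability $e^{-\Omega(\lambda W)}$ for each.

A walker has $Z_i\ge\lambda\sigma/(4h)=\Omega(\lambda\sqrt k)$ with probability $3/8-o(1)$. By Kolmogorov's inequality, $|X_i-Z_i|\le\ell^2\sqrt k$ on a given route with probability $1-o(1)$. Chernoff's bound gives (ii).

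The sum $\sum_{i\in B}(g_i^\top y_{Q\cup T})^2$ is $\tilde O(\sigma^2)$ times a $\chi^2$ variable with $|B|$ degrees of freedom. That variable exceeds $2|B|$ with probability $e^{-\Omega(|B|)}$, and the Cauchy–Schwarz inequality gives (iii).

The empty label $\nu$ is thick w.h.p. by Markov's inequality. A walker is a sentinel for it if $\delta\le Z_i\le\sqrt k/\ell$, the sum of its increments over $T_\nu^t$ is at most $-3\sqrt k/\ell$, and $|X_i(T_\nu^r)-X_i(T_\nu^t)|\le\sqrt k/\ell$ for all $r$. These independent events have probabilities $\tilde\Omega(\kappa\sqrt k)$, $\Omega(1)$ and $1-o(1)$. Now (iv) follows from (3.1). □

The next proof uses a form of the cycle lemma [4]. It also uses Hoeffding's theorem [6, Theorem 4]: the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

**Lemma 3.2** *Fix the values of an admissible walker satisfying Lemma 3.1(i), and a set $T\subseteq N$ with $|T|\ge k/2$ and $-\ell^2\le X_i(T)\le-\delta$. Delete $t$ uniformly random elements of $T$ in succession. With probability $\tilde\Omega(t^{-1/2})$, the value of $X_i$ stays at most $-\delta$, and at most $t/8$ deleted elements are not long.*

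**Proof.** Let $R_q$ be the sum of the first $q$ deleted increments. The numbers $e_{ij}$, $j\in T$, have mean $(X_i(T)-Z_i)/|T|=O(\ell/\sqrt k)$ and variance $\tilde\Omega(1)$. Thus $\operatorname{Var}R_t=\tilde\Omega(t)$. By Hoeffding's theorem, the fourth central moment of $R_t$ is $\tilde O(t^2)$. Hölder's inequality gives $\mathbb E|R_t-\mathbb ER_t|=\tilde\Omega(\sqrt t)$. Since $|\mathbb ER_t|=O(\ell\sqrt t/\lambda)$, we obtain $\mathbb E\max(R_t,0)=\tilde\Omega(\sqrt t)$.

Suppose $R_t>0$. Extend the $t$ increments periodically and put $m_r=\min_{q\ge r}R_q$. The differences $m_{r+1}-m_r$, $0\le r<t$, lie in $[0,\ell^2]$ and sum to $R_t$. Such a difference is positive only if $R_q>R_r$ for all $q>r$. So at least $R_t/\ell^2$ cyclic shifts have all their partial sums positive. By exchangeability,

$$\Pr(R_1,\dots,R_t>0)\ge\frac{\mathbb E\max(R_t,0)}{\ell^2t}=\tilde\Omega(t^{-1/2}).$$

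On this event $X_i$ stays at most $-\delta$. The condition on long elements fails with probability $e^{-\Omega(t)}$, by Hoeffding's theorem and Chernoff's bound. □

An integer $0\le r<t$ is a *candidate* for $\nu$ if some admissible walker, fresh at $\nu$, satisfies

$$X_i(T_\nu^r)\le-\delta,\qquad X_i(T_\nu^{r+1})\ge\delta. \tag{3.2}$$

It is *successful* if $(\nu,r)$ is thick and one such walker is a sentinel for $(\nu,r)$.

To count candidates we use the self-bounding inequality [1]. Let $f\ge0$ be a function of independent variables, and let $f_i$ not depend on the $i$-th variable. If $0\le f-f_i\le1$ and $\sum_i(f-f_i)\le f$, then $\Pr(f\le\mathbb Ef/2)\le e^{-\mathbb Ef/8}$.

**Lemma 3.3** *Fix the streams, a thick label $\nu$, and a set $\Psi$ of at least $|B_+|/4$ walkers. Condition each of these walkers to be fresh at $\nu$. With probability $1-e^{-\tilde\Omega(\lambda)}$, they produce $\tilde\Omega(\lambda\sqrt t)$ distinct candidates for $\nu$.*

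**Proof.** Write $T^r=T_\nu^r$ and $T^r\setminus T^{r+1}=\{j_r\}$. Let $\mathcal R$ consist of the integers $r\in[t/2,t)$ for which $j_r$ is long. Then $|\mathcal R|\ge t/4$. For $r\in\mathcal R$ and an unconditioned walker $i$, consider four events.

(a) $-\ell^2\le e_{ij_r}\le-3\delta$. This has probability $\Omega(1)$.

(b) The walker is admissible and $X_i(T^{r+1})\in[\delta,2\delta]$. The sum of its increments over $T^{r+1}$ lies in $[-\ell\sqrt k,0]$ with probability at least $1/3$. So this event has probability at least $\kappa\delta/3$.

(c) $X_i(T^0)-X_i(T^r)\ge2\sqrt t/\ell$. The variance is at least $t/(4\ell^2)$, so this has probability $\Omega(1)$.

(d) $X_i(T)-X_i(T^0)\ge-\sqrt t/\ell$ for all $T$ on the route. These differences have the law of a Brownian motion observed at times at most $k\ell^2$. By the reflection principle, the probability is $\tilde\Omega(\sqrt{t/k})$.

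The four events involve disjoint sets of variables. Together they imply (3.2), $|X_i(T^r)|\le\ell^2$ and freshness, because $\sqrt t/\ell>3\ell^2$.

Next we bound the contribution of one walker. As $r$ decreases through $\mathcal R$, the values $X_i(T^r)$ form a walk with independent Gaussian increments of variance at least $\ell^{-2}$. From any position, the expected number of visits to $[-\ell^2,\ell^2]$ is at most $1+\sum_{q\le t}\ell^3/\sqrt q\le3\ell^3\sqrt t$. By Markov's inequality and the Markov property, there are more than $\ell^6\sqrt t$ visits with probability $e^{-\Omega(\ell^3)}$.

Let $\mathcal R_i$ be the set of candidates $r\in\mathcal R$ produced by $i$ with $|X_i(T^r)|\le\ell^2$. Replace it by $\emptyset$ if it has more than $\ell^6\sqrt t$ elements. We have shown that $\Pr(r\in\mathcal R_i)=\tilde\Omega(\kappa\sqrt{t/k})$. This event implies freshness, so conditioning on freshness only increases its probability. By independence and (3.1),

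$$\mathbb E\Big|\bigcup_{i\in\Psi}\mathcal R_i\Big|=\tilde\Omega\big(t\,|B_+|\kappa\sqrt{t/k}\big)=\tilde\Omega\big(\sqrt t\cdot tW/k\big)=\tilde\Omega(\lambda\sqrt t).$$

Apply the self-bounding inequality to $f=|\bigcup_i\mathcal R_i|/(\ell^6\sqrt t)$, with $f_i$ obtained by omitting $\mathcal R_i$. □

As in Knuth's method [8], the size of the tree is estimated along a random path. Let $\omega$ be uniform in $\{1,2\}^G$ and independent of everything else. The *search* starts at the empty label. In stage $s$ it moves from $\nu$ to $(\nu,r)$, where $r$ is the $\omega_s$-th smallest successful candidate for $\nu$. It fails if that candidate does not exist.

**Proposition 3.4** *W.h.p. the search completes all $G$ stages.*

**Proof.** Let $s<G$. Fix $\omega$ and the streams of all labels of length at most $s$. For a label $\nu$ of length $s$ and a set $\Psi$, consider the event that the search reaches $\nu$ and that $\Psi$ is the set of walkers fresh at $\nu$.

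If $(\nu',r)$ is a prefix of $\nu$, then a walker fresh at $\nu$ is positive at $T_{\nu'}^0,\dots,T_{\nu'}^r$. It therefore produces no candidate $r'\le r$ for $\nu'$, and has no influence on the choice of $r$. So our event is the intersection of the event that all walkers in $\Psi$ are fresh at $\nu$ with an event determined by the other walkers. Given it, the walkers in $\Psi$ have the law assumed in Lemma 3.3.

When the conclusions of Lemma 3.1 hold, only thick labels and sets with $|\Psi|\ge|B_+|/4$ occur. For these, there are $\tilde\Omega(\lambda\sqrt t)$ candidates except with conditional probability $e^{-\tilde\Omega(\lambda)}$.

Now reveal all walkers. The streams $\mathcal S_{(\nu,r)}$ are independent of each other and of everything revealed. If Lemma 3.1(i) holds, then by Lemma 3.2 the candidates succeed independently, each with probability $\tilde\Omega(t^{-1/2})$. Fewer than two succeed with probability $e^{-\tilde\Omega(\lambda)}$.

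Summing over $s$, the probability that the search fails while the conclusions of Lemma 3.1 hold is at most $Ge^{-\tilde\Omega(\lambda)}=o(1)$. □

Call $T\subseteq N$ *regular* if, for every $B'\subseteq B$, the field $z=z(Q\cup T\cup B')$ is positive on $F$ and satisfies $|z_i/h-X_i(T)|<\delta$ for all $i\in B$.

**Lemma 3.5** *W.h.p. the empty set and all sets $T_\nu^r$ with $\nu$ visited by the search are regular.*

**Proof.** The search is determined by $y$, the $g_i$, the streams and $\omega$. These are jointly independent of $E_F$, and we condition on them. W.h.p. $\|g_i\|_2=\tilde O(\varepsilon^{3/2})$ for all $i\in B$.

There are $O(k)$ sets $S=Q\cup T$ to consider. By (2.3) with $u=\ell^2$, w.h.p. all of them satisfy

$$\|E_Fy_S\|_\infty=\tilde O(\sigma),\qquad \big|(\tfrac12g_i-(g_i)_S)^\top E_Fy_S\big|=\tilde O(\varepsilon^{3/2}\sigma)\quad(i\in B).$$

The first estimate and Lemma 2.4(i) give positivity on $F$. For $i\in B$ we have $z_i(S)=y_i-g_i^\top H_F^{1/2}x(S)$, and

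$$\big\|H_F^{1/2}x(S)-y_S-\tfrac12E_Fy_S+(E_Fy_S)_S\big\|_2=O(\|E\|^2\|y\|_2)=\tilde O(\zeta\sigma).$$

Hence $|z_i(S)-hX_i(T)|=\tilde O(\varepsilon^{3/2}\sigma)=\tilde O(\zeta h)$, by (2.2). By Lemmas 2.4(ii) and 3.1(iii), adding $B'$ changes each entry of the field by $\tilde O(\lambda^2W\sigma/\sqrt m)=\tilde O(\lambda^2\zeta^2h)$. Both errors are $o(\delta h)$. □

We can now transfer the search to the algorithm.

**Theorem 3.6** *Under (2.1) with $\alpha<9/5$, and with uniform choices in case 3, w.h.p. $K\ge2^{G-1}$.*

**Proof.** Give the root the stream of the empty label. If $(\nu,r)$ is a label and a call using $\mathcal S_\nu$ draws the element of $T_\nu^r\setminus T_\nu^{r+1}$, give $\mathcal S_{(\nu,r)}$ to its second child. All other children that need a new stream receive additional independent ones. No stream is assigned twice, and the run does not depend on $\omega$.

Assume that the high probability conclusions above hold. We claim that for each label $\nu$ visited by the search, some call starts with $\mathcal S_\nu$ unread and has index set $Q\cup T_\nu\cup B'$, where $B'\subseteq B$ contains a sentinel for $\nu$ and all admissible walkers fresh at $\nu$.

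Since $\emptyset$ is regular, admissible walkers have positive field at every set between $Q$ and $Q\cup B$. By Proposition 2.5, the first child of the root contains $F$ and all admissible walkers. With Lemma 3.1(iv), this proves the claim for the empty label.

Suppose the claim holds for $\nu$, and the search moves to $(\nu,r)$. Consider a call on $\theta=Q\cup T_\nu^q\cup B''$, with $q\le r$ and $B''\subseteq B$, that contains the sentinel.

- The sentinel has a negative coefficient, so the call does not stop in (S.1).
- Since $\emptyset$ is regular, its first set $\xi$ lies between $Q$ and $Q\cup B$ and contains all admissible walkers of $\theta$. Also $T_\nu^q\subseteq\rho_1$, so $|\rho_1|\ge2$.
- Since $T_\nu^q$ is regular, $\theta_-\subseteq B$.

The first pass is therefore in case 1, 2 or 3. It either removes only elements of $B$ that are not admissible walkers, or draws the next element of $T_\nu$. Following first children, we reach a call on a set $\theta$ with $\theta\cap N=T_\nu^r$ that draws the element $j$ of $T_\nu^r\setminus T_\nu^{r+1}$. No admissible walker has been lost on the way.

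The first child of this call returns $\xi=(\theta\setminus\{j\})^*$. Since $T_\nu^{r+1}$ is regular, Lemma 2.2 gives $\xi\setminus B=Q\cup T_\nu^{r+1}$ and $\rho_1=\{j\}$. It also shows that $\xi$ contains every walker of $\theta$ with $X_i(T_\nu^{r+1})\ge\delta$, and does not contain the sentinel for $\nu$. So $|\theta\setminus\xi|\ge2$, the second pass is in case 1, and the second child is $\xi\cup\{j\}$.

By (3.2), this child contains a sentinel for $(\nu,r)$. It also contains every admissible walker fresh at $(\nu,r)$, since such a walker has $X_i(T_\nu^{r+1})>2\ell^2-\ell^2$. The claim follows.

Thus, with probability $1-o(1)$, the search is completed and the stream of its last label is assigned to a call. By Markov's inequality, w.h.p. the data and the run are such that this holds for at least half of the $2^G$ values of $\omega$. Different values give different last labels, and hence different calls. □

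## 4. Upper bound and the phase transition

The idea of the upper bound is that every child other than a first child loses an index with a small coefficient, and there are few such indices.

**Proposition 4.1** *Under the assumptions of Theorem 3.6, w.h.p. $\log K=O(\ell\lambda W)$.*

**Proof.** Put $M_0=\lceil\lambda W\rceil$ and $M=|B|+M_0$. W.h.p. $M=O(\lambda W)$, so $M+1\le\lambda^2W$.

The residual strictly decreases in cases 1–4, and a call uses case 5 at most $n$ times. So at most $n+1$ children of a call have the same index set, and the children of the root have different index sets.

Consider a path $\theta_1\supset\theta_2\supset\cdots$ starting at a child of the root. The *name* of its last call consists of $\theta_1\cap B$ and one triple for each edge $\theta_q\to\theta_{q+1}$ that does not lead to a first child. The triple lists $q$, the set $\theta_q\setminus\theta_{q+1}$, and the number of earlier siblings with the same index set. Calls with the same name form a chain of first children, of length at most $n$. In this proof we attach one independent stream to each possible name.

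A name is *small* if the sets in its triples have total size at most $M$. There are $e^{O(\ell M)}$ small names, so it suffices to show that w.h.p. all calls below the root have small names.

A *record* is a small name together with an integer in $[0,k]$ for each of its at most $M+1$ prefixes. Read the streams of these prefixes in turn, each until the prescribed number of distinct elements of $N$ has appeared in it. Deleting these elements one at a time gives a decreasing chain of subsets of $N$. There are $e^{O(\ell M)}$ records, and their chains are independent of $E$. For a record, put

$$Y=B\cup\{j\in F\mid (Ey_{Q\cup T})_j\ge y_j-\sigma\ \text{ for some }T\text{ in its chain or for }T=\emptyset\}.$$

Suppose $|Y|>M$. Then there are $M_0$ distinct indices $j\in F$, with corresponding sets $T_j$, such that

$$\sum_j(Ey_{Q\cup T_j})_j\ge M_0(\lambda-1)\sigma .$$

For a fixed choice, the left side is $\operatorname{tr}(E\Gamma)$ with $\|\Gamma\|_F\le\sqrt{M_0}\|y\|_2$. By (2.3) with $u=\lambda M_0$, it is $\tilde O(M_0\sqrt\lambda\,\sigma)$ except with probability $2e^{-\lambda M_0}$. There are $e^{O(\ell M)}$ choices in all, so w.h.p. $|Y|\le M$ for every record. By Lemma 2.4(i), for each $T$ in the chain,

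$$z(S)\text{ is positive on }F\setminus Y\quad\text{if }|S\triangle Q|\le M+1\text{ or }|S\triangle(Q\cup T)|\le M+1. \tag{4.1}$$

We now use induction along a path. To a call $\theta$ associate the record of what was read by those ancestors whose first child is on the path. Let $T$ be the last set of its chain, and let $Y$ be as above. The set $Y$ only grows along the path.

The induction hypothesis is that every index removed since $\theta_1$ belongs to $Y$, except for elements of $N$ drawn on edges to first children, and that the name of $\theta$ is small. An element of $N$ that is read while still present is always drawn, because $N\cap\varrho=\emptyset$. With Proposition 2.5, the hypothesis therefore gives

$$(Q\cup T)\setminus Y\subseteq\theta\subseteq Q\cup T\cup B .$$

By (4.1), $\theta_-\subseteq Y$. In the first pass, (4.1) also shows that $Q\setminus Y\subseteq\xi\subseteq Q\cup B$ and $\theta\setminus Y\subseteq\xi\cup\rho_1$. So the first child omits either only elements of $Y$, or one drawn element of $N$. For a later pass there are two possibilities.

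- The preceding child contains $\theta\setminus Y$. Then so does $\xi$, by (4.1) and Lemma 2.2(iii). Every case omits only elements of $(\theta\setminus\xi)\cup\theta_-\subseteq Y$.
- The preceding child is $\theta\setminus\{j\}$ with $j\notin Y$. In the same way, $\xi\supseteq\theta\setminus(Y\cup\{j\})$ and $\rho_1=\{j\}$. Only cases 1, 4 and 5 are possible, and they omit only elements of $Y$.

Hence the sets in the triples of the name of any child are disjoint subsets of $Y$. That name is small, and the induction is complete. □

Since $\eta$ can be arbitrarily small, Proposition 2.5, Theorem 3.6 and Proposition 4.1 give the main result.

**Theorem 4.2** *Let $A$ have independent $\mathcal N(-\mu/\sqrt m,1)$ entries, where $m\ge n$ and $\mu\ge0$, let $b=(1,\dots,1)^\top$, and assume (2.1). Run Algorithm 2.1 with uniform choices in case 3.*

*(i) If $\alpha>9/5$, then w.h.p. $K\le2$.*

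*(ii) If $3/2<\alpha<9/5$, then for every fixed $\gamma>0$, w.h.p.*

$$\exp\big(p^{(9-5\alpha)/4-\gamma}\big)\le K\le\exp\big(p^{(9-5\alpha)/4+\gamma}\big).$$

**Corollary 4.3** *Let the choices in case 3 be uniform.*

*(i) Let $A$ and $b$ have independent standard Gaussian entries, with $m=n^{\alpha+o(1)}$. Then w.h.p. $\log K=n^{(9-5\alpha)/4+o(1)}$ if $3/2<\alpha<9/5$, and $K\le2$ if $\alpha>9/5$. In both cases the condition number of $A$ tends to one in probability.*

*(ii) Let $m=n$ and $b=(1,\dots,1)^\top$, and let $A$ have independent $\mathcal N(-\sqrt{2\beta\log n/n},1)$ entries. Then w.h.p. $\log K=n^{1-9\beta/4+o(1)}$ if $1/3<\beta<4/9$, and $K\le2$ if $4/9<\beta<1$.*

**Proof.** For (i), take $\mu=0$, and use (2.3) for the condition number. For (ii), we have $p=n^{1-\beta}$ and $\alpha=1/(1-\beta)$. □

## 4.1 is not needed for the lower bound

*Remark 4.4* Theorem 3.6 is independent of Proposition 4.1, but both use the uniform choice in case 3. In the proof of Theorem 3.6, the second child retains the index $j$ that has just been drawn. A fixed priority order would delete $j$ again before any other element of $N$, so the argument does not apply to such a rule.

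## 5. Conclusion

With uniformly random deletions, the algorithm of [9] has a phase transition on standard Gaussian data at $m=n^{9/5}$. Above this exponent it makes at most two calls. Between the exponents $3/2$ and $9/5$ it makes stretched exponentially many, and the exponent of $\log K$ has been determined. Thus no polynomial bound valid for all permitted choices can replace the finite termination theorem, even on typical, nearly orthogonal inputs.

Two cases are not settled here. One is the behaviour of fixed priority rules. The other is centred Gaussian data with $m\le n^{3/2+o(1)}$, which includes the proportional dimensions tested in [9].
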